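# A Short Convergence Proof for the Accelerated Clique-based Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence rates of the clique-based projected gradient descent of Watanabe and Sakurama. First, we regard each iterate as the mean of copies held by the cliques, and measure progress by the objective value plus the variance of the copies. Next, we derive a one-step inequality for this quantity from the Pythagorean theorem. For fixed step sizes, summing the inequality gives the rate $O(1/k)$, and the rate $O(1/k^2)$ under Nesterov's acceleration, with no loss in the assumptions or the constants. For diminishing step sizes, the same inequality gives convergence to the solution set under weaker assumptions than the original ones. Finally, an example shows that the iterates need not approach one particular solution.

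## 1. Introduction

In many multi-agent systems, constraints are shared within overlapping groups of agents. Projecting onto all the constraints at once then needs a central coordinator. Watanabe and Sakurama (2022) model the groups as the maximal cliques of a graph. Each clique projects onto its own constraint, and each agent averages the results. This operation, placed after a gradient step, defines the *clique-based projected gradient descent* (CPGD). Their main theorem states that its accelerated version (ACPGD) satisfies an $O(1/k^2)$ bound on a penalized objective residual.

The original proof writes the averaged projection as a gradient step on a penalty function. It shows that this step is nonexpansive and that the penalty is smooth. It then proves five supporting inequalities, and refers to the proofs of Beck and Teboulle (2009) for the last stage.

Related iterations have been analyzed in other settings. Pierra (1984) represented averaged projections in a product space. Yu (2013) accelerated averaged proximal steps by recognizing them as a single proximal step, and Combettes (2018) gave general rules of this kind. Cai et al. (2008) and Shen et al. (2011) studied tight-frame thresholding through a "balanced" objective, which penalizes the distance to a subspace. The closest argument to ours is that of Liu et al. (2016) for $\ell_1$-regularized least squares. They identify their iteration with FISTA on the balanced objective, bound the Lipschitz constant of the gradient of its smooth part, and invoke the FISTA theorem. Clique-wise copies of the variables also appear in the ADMM-type methods of Watanabe and Sakurama (2023a). That work continues in Watanabe and Sakurama (2023b), whose text was not available to us for comparison.

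This paper proves the convergence theorems for the CPGD and the ACPGD from one inequality. Our energy is the clique-wise form of the balanced objective, and our summation is that of Beck and Teboulle (2009), with the comparison point used, e.g., by Chambolle and Dossal (2015). Neither device is new. Our contributions are the following three.

(i) We prove the one-step inequality directly, in four lines. No gradient, smoothness constant, or proximal representation of the penalty or the energy is needed, and no convergence theorem is invoked.

(ii) The same inequality covers diminishing step sizes, for which the original paper relies on the theory of Yamada et al. (2002). Two summability conditions turn out to be unnecessary.

(iii) We correct one original statement on diminishing step sizes. When the solution is not unique, convergence to the solution set holds, but convergence to a single solution can fail.

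Sections 2 and 3 fix the notation and the problem. Section 4 describes the algorithm and introduces the energy. Section 5 proves the inequality and analyzes the CPGD, and Section 6 treats the ACPGD. Section 7 gives the counterexample, and Section 8 closes the paper. The entire proof of the $O(1/k^2)$ bound consists of Section 4.2, Lemma 1, and Section 6.

## 2. Preliminaries

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of a Euclidean space, and $\operatorname{dist}(\cdot,\mathcal M)$ for the distance to a set $\mathcal M$. For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$ and $\mathcal C\subset\{1,\dots,n\}$, let $x_{\mathcal C}=(x_i)_{i\in\mathcal C}$. The blocks of such a vector keep their labels $i\in\mathcal C$.

We use two textbook inequalities (see Bertsekas (1999)). The projection $u=P_{\mathcal M}(y)$ onto a non-empty closed convex set $\mathcal M$ satisfies

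$$\langle y-u,\,w-u\rangle\le 0\qquad(w\in\mathcal M).\tag{1}$$

A convex function $f$ with an $L$-Lipschitz gradient satisfies

$$f(y)-f(z)\le\langle\nabla f(x),\,y-z\rangle+\frac L2\|y-x\|^2\tag{2}$$

for all $x,y,z$. This is the quadratic upper bound on $f(y)$ minus the linear lower bound on $f(z)$, both taken at $x$.

### 2.2 Graph Theory

Let $G$ be an undirected graph on $\{1,\dots,n\}$. A *clique* is a set of pairwise adjacent nodes. The maximal cliques are denoted by $\mathcal C_l$, $l\in\mathrm{clq}(G)$. We put $\mathrm{clq}_i(G)=\{l:i\in\mathcal C_l\}$ and $q_i=|\mathrm{clq}_i(G)|\ge1$.

## 3. Problem Statement

Given closed convex sets $\mathcal D_l\subset\mathbb R^{|\mathcal C_l|d}$, the agents seek a solution of

$$\min_{x\in\mathcal D}f(x),\qquad \mathcal D=\{x\in\mathbb R^{nd}:x_{\mathcal C_l}\in\mathcal D_l\ \text{ for all } l\in\mathrm{clq}(G)\}.$$

Let $\mathcal X_*$ be the solution set and $f^*$ the optimal value. The following assumption is in force throughout.

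**Assumption 1.** The set $\mathcal D$ is non-empty, and $f:\mathbb R^{nd}\to\mathbb R$ is convex with an $L$-Lipschitz gradient, where $L>0$.

A distributed implementation also needs $f(x)=\sum_i f_i(x_i)$, but the proofs do not use this form.

## 4. Clique-based projected gradient descent

### 4.1 Algorithm description

The definitions in this subsection are those of Watanabe and Sakurama (2022). Equip $\mathbb R^{|\mathcal C_l|d}$ with the norm $\|y\|_l^2=\sum_{i\in\mathcal C_l}\|y_i\|^2/q_i$, and let $P_l$ be the projection onto $\mathcal D_l$ in this norm. The *clique-based projection* $T=(T_1,\dots,T_n)$ and the penalty $V$ are

$$T_i(x)=\frac1{q_i}\sum_{l\in\mathrm{clq}_i(G)}[P_l(x_{\mathcal C_l})]_i,\qquad V(x)=\frac12\sum_{l\in\mathrm{clq}(G)}\|x_{\mathcal C_l}-P_l(x_{\mathcal C_l})\|_l^2 .$$

Given $x(0)=x_0\in\mathbb R^{nd}$, step sizes $\lambda_k>0$, and an integer $p\ge1$, the CPGD is

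$$x(k+1)=T^p\big(x(k)-\lambda_{k+1}\nabla f(x(k))\big),\tag{3}$$

where $T^p$ is the $p$-fold composition of $T$. For a fixed step size $t$, the rates are stated in terms of

$$J(x)=f(x)+V(x)/t .$$

### 4.2 Discussion on the clique-based projection

Let each clique hold its own copy $u^l\in\mathbb R^{|\mathcal C_l|d}$ of the variables of its members. The families $u=(u^l)_l$ form a Euclidean space $\mathcal H$. We define its norm, and the *mean* $\bar u\in\mathbb R^{nd}$ of $u$, by

$$\|u\|^2=\sum_l\|u^l\|_l^2=\sum_{i=1}^n\frac1{q_i}\sum_{l\in\mathrm{clq}_i(G)}\|u^l_i\|^2,\qquad \bar u_i=\frac1{q_i}\sum_{l\in\mathrm{clq}_i(G)}u_i^l .$$

The linear map $x\mapsto(x_{\mathcal C_l})_l$ preserves the norm, so we regard $\mathbb R^{nd}$ as a subspace of $\mathcal H$. For $x\in\mathbb R^{nd}$ and $u\in\mathcal H$, we then have $\bar x=x$ and

$$\langle x,u\rangle=\langle x,\bar u\rangle,\qquad \|x-u\|^2=\|x-\bar u\|^2+\|u-\bar u\|^2 .\tag{4}$$

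The first identity is immediate from the definitions. It says that $u-\bar u$ is orthogonal to $\mathbb R^{nd}$, so the second is the Pythagorean theorem.

Let $\mathcal K=\prod_l\mathcal D_l\subset\mathcal H$. The projection onto this product acts on each factor separately. Hence, the definitions of $\mathcal D$, $T$, and $V$ read

$$\mathcal D=\mathcal K\cap\mathbb R^{nd},\qquad T(x)=\overline{P_{\mathcal K}(x)},\qquad 2V(x)=\operatorname{dist}(x,\mathcal K)^2 .\tag{5}$$

For $t\ge0$, define the energy

$$\Phi_t(u)=2tf(\bar u)+\|u-\bar u\|^2,$$

whose last term is the variance of the copies. It is convex because $u\mapsto\bar u$ is linear. By (5),

$$2tf(\bar u)+2V(\bar u)\le\Phi_t(u)\quad\text{for } u\in\mathcal K,\ \text{ with equality for } u\in\mathcal D.\tag{6}$$

## 5. Convergence Analysis

All of our results rest on the following lemma.

**Lemma 1.** *Let $t\in[0,1/L]$, $x\in\mathbb R^{nd}$, and $u=P_{\mathcal K}(x-t\nabla f(x))$. Then, for every $w\in\mathcal K$,*

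$$\Phi_t(u)-\Phi_t(w)\le\|x-\bar w\|^2-\|\bar u-\bar w\|^2 .\tag{7}$$

*Proof.* We have

$$
\begin{aligned}
2t\big(f(\bar u)-f(\bar w)\big)
&\le 2t\langle\nabla f(x),\,u-w\rangle+\|x-\bar u\|^2 &&\text{by (2), (4)}\\
&\le 2\langle x-u,\,u-w\rangle+\|x-\bar u\|^2 &&\text{by (1)}\\
&=\|x-w\|^2-\|u-w\|^2-\|x-u\|^2+\|x-\bar u\|^2\\
&=\|x-\bar w\|^2+\|w-\bar w\|^2-\|u-w\|^2-\|u-\bar u\|^2 &&\text{by (4).}
\end{aligned}
$$

Move the two variances to the left. Since the mean is an orthogonal projection, $\|u-w\|\ge\|\bar u-\bar w\|$, and (7) follows. $\square$

We first apply the lemma to the CPGD. Parts a)–c) below correspond to the three parts of the theorem in Section 5 of Watanabe and Sakurama (2022).

**Theorem 1.** *Let $\{x(k)\}$ be generated by (3) from any $x_0\in\mathbb R^{nd}$.*

*a) Let $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Suppose that $\mathcal X_*$ is non-empty and bounded, as is the case when $\mathcal D$ is bounded. Then $\operatorname{dist}(x(k),\mathcal X_*)\to0$ for every $p\ge1$.*

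*b) Let the step sizes be as in a), and let $\nabla f$ be strongly monotone. Then $x(k)$ converges to the unique solution for every $p\ge1$.*

*c) Let $p=1$ and $\lambda_k=t\in(0,1/L]$. Then, for all $x_*\in\mathcal X_*$ and $k\ge1$,*

$$J(x(k))-J(x_*)\le\frac{\|x_0-x_*\|^2}{2tk}.$$

*Proof.* Parts a) and b) are proved in Appendix A. For c), put $u(k+1)=P_{\mathcal K}(x(k)-t\nabla f(x(k)))$, whose mean is $x(k+1)$ by (5). Lemma 1 with $x=x(k)$ and $w=u(k)$ shows that $\Phi_t(u(k))$ is nonincreasing for $k\ge1$. Thus, summing (7) over the first $k$ steps with a fixed $w\in\mathcal K$ gives

$$k\big(\Phi_t(u(k))-\Phi_t(w)\big)\le\|x_0-\bar w\|^2 .\tag{8}$$

Take $w=x_*$ and apply (6). $\square$

Part c) is the original statement. Part b) is the original statement without its condition $\sum_k|\lambda_k-\lambda_{k+1}|<\infty$. The original part a) assumes that $\mathcal D$ is bounded and $\sum_k\lambda_k^2<\infty$, and asserts convergence to a point of $\mathcal X_*$. Theorem 1a gives this when the solution is unique. Section 7 shows that the assertion is false in general, which is why we state the conclusion in terms of the distance.

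## 6. Nesterov's Accelerated CPGD

The ACPGD adds the momentum of Nesterov (1983) to (3). With $p=1$ and a fixed step size $t$, which is the setting of the original theorem, it reads

$$
\begin{aligned}
x(k+1)&=T\big(\hat x(k)-t\nabla f(\hat x(k))\big),\\
\hat x(k+1)&=x(k+1)+\frac{\sigma_k-1}{\sigma_{k+1}}\big(x(k+1)-x(k)\big),
\end{aligned}\tag{9}
$$

where $\hat x(0)=x(0)=x_0$, $\sigma_0=1$, and $\sigma_{k+1}=(1+\sqrt{1+4\sigma_k^2})/2$. This recursion gives $\sigma_{k+1}(\sigma_{k+1}-1)=\sigma_k^2$ and $\sigma_{k+1}\ge\sigma_k+1/2$. In particular, $\sigma_{k-1}\ge(k+1)/2$.

We now prove the main theorem of Watanabe and Sakurama (2022, Section 6), with $(k+1)^2$ in place of their $k^2$.

**Theorem 2.** *Let $t\in(0,1/L]$, and let $\{x(k)\}$ be generated by (9) from any $x_0\in\mathbb R^{nd}$. Then, for all $x_*\in\mathcal X_*$ and $k\ge1$,*

$$J(x(k))-J(x_*)\le\frac{2\|x_0-x_*\|^2}{t(k+1)^2}.$$

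*Proof.* Put $u(0)=x_0$ and $u(k+1)=P_{\mathcal K}(\hat x(k)-t\nabla f(\hat x(k)))$, so that $u(k)$ has mean $x(k)$. Define

$$e_k=\Phi_t(u(k))-\Phi_t(x_*),\qquad v_k=\sigma_k\hat x(k)-(\sigma_k-1)x(k)-x_* .$$

At step $k\ge0$, we apply Lemma 1 with $x=\hat x(k)$ and

$$w=\Big(1-\frac1{\sigma_k}\Big)u(k)+\frac1{\sigma_k}x_* .$$

This point lies in $\mathcal K$: it equals $x_*$ for $k=0$, and is a convex combination of points of $\mathcal K$ for $k\ge1$. The convexity of $\Phi_t$ gives $\Phi_t(w)-\Phi_t(x_*)\le(1-1/\sigma_k)e_k$. Moreover,

$$\sigma_k(\hat x(k)-\bar w)=v_k,\qquad \sigma_k(x(k+1)-\bar w)=\sigma_kx(k+1)-(\sigma_k-1)x(k)-x_*=v_{k+1},$$

where the last equality is the second line of (9). Hence, multiplying (7) by $\sigma_k^2$ yields

$$\sigma_k^2e_{k+1}+\|v_{k+1}\|^2\le\sigma_k(\sigma_k-1)e_k+\|v_k\|^2 .$$

The left side is the right side with $k$ replaced by $k+1$, and the right side equals $\|x_0-x_*\|^2$ at $k=0$. Therefore, $\sigma_{k-1}^2e_k\le\|x_0-x_*\|^2$ for $k\ge1$. By (6),

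$$J(x(k))-J(x_*)\le\frac{e_k}{2t}\le\frac{\|x_0-x_*\|^2}{2t\sigma_{k-1}^2}\le\frac{2\|x_0-x_*\|^2}{t(k+1)^2}.\qquad\square$$

The proof never uses the sign of $e_k$. This matters because $x_*$ need not minimize $\Phi_t$ over $\mathcal K$; it does not in the example of Section 7. The usual FISTA bound, which compares with a minimizer, would therefore not give Theorem 2 as stated.

By (4), the quantity $H_k$ in the original proof equals $\Phi_t(u(k))/(2t)$. There it is expressed through the point before the projection, and the supporting inequalities track how it changes. Expressed through the copies after the projection, it is the value of one fixed convex function, which is why a single lemma suffices.

## 7. Counterexample

This section shows that the conclusion of Theorem 1a cannot be replaced by convergence to a point, even under the original assumptions. It is not needed for Theorems 1 and 2. The zigzag convex hull and the long runs of constant step sizes are adapted from the example of Cominetti et al. (2019) for under-relaxed cyclic projections.

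Let $G$ be the path on three nodes, so that $\mathcal C_1=\{1,2\}$ and $\mathcal C_2=\{2,3\}$, and let $d=3$. For $j\ge1$, put $s_j=2^{-j}$ and $a^j=((-1)^j,s_j,s_j^2)$. Let $A$ be the closed convex hull of the points $a^j$, and let $B=\mathbb R^2\times\{0\}$. Define

$$\mathcal D_1=\{0\}\times A,\qquad\mathcal D_2=B\times\{0\},\qquad f(x)=-\langle(0,1,0),x_2\rangle .$$

The set $A$ contains $(\pm1,0,0)$, and its points $\alpha$ satisfy $|\alpha_1|\le1$ and $\alpha_3\ge\alpha_2^2$. Thus, $A\cap B=[-1,1]\times\{0\}\times\{0\}$. The set $\mathcal D=\{0\}\times(A\cap B)\times\{0\}$ is therefore bounded, and Assumption 1 holds with $L=1$.

For $j=1,2,\dots$ in turn, use the step size $s_j^3/2$ for a run of $j/s_j^4$ iterations. Then $\lambda_k\to0$, and

$$\sum_k\lambda_k=\sum_j j2^{j-1}=\infty,\qquad\sum_k\lambda_k^2=\sum_j j4^{-j-1}<\infty .$$

**Proposition 1.** *For these data, $p=1$, and any $x_0$, the sequence generated by (3) does not converge.*

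*Proof.* A point $u\in\mathcal K$ is determined by the two copies $(\alpha,\beta)\in A\times B$ of $x_2$, and

$$\Phi_t(u)=-t(\alpha_2+\beta_2)+\tfrac14\|\alpha-\beta\|^2 .$$

Fix $j$, and write $s=s_j$, $t=s^3/2$, and $\ell(\alpha)=\alpha_3-2s\alpha_2+s^2$. Completing squares gives

$$4\Phi_t(u)=(\alpha_1-\beta_1)^2+(\beta_2-\alpha_2-s^3)^2+(\alpha_3-s^2)^2+2s^2\ell(\alpha)-3s^4-s^6 .$$

The first four terms vanish at the point $w^j\in\mathcal K$ given by $\alpha=a^j$ and $\beta=((-1)^j,s+s^3,0)$.

For $i\ne j$, we have $\ell(a^i)=(s_i-s)^2\ge s^2/4$. Hence, the affine inequality $\ell(\alpha)\ge\frac{s^2}{8}(1-(-1)^j\alpha_1)$ holds at every $a^i$, and thus on $A$. Since $|\alpha_1|\le1$, we obtain

$$4\big(\Phi_t(u)-\Phi_t(w^j)\big)\ge(\alpha_1-\beta_1)^2+\frac{s^4}{4}\,|\alpha_1-(-1)^j| .\tag{10}$$

The iterates are bounded by Theorem 1a, and the points $w^j$ are bounded as well. Apply (8) to the $j$th run with $w=w^j$. At the end of that run, the left side of (10) is at most $Cs^4/j$, with $C$ independent of $j$. The first coordinate of $x_2$ at that time is therefore $(\alpha_1+\beta_1)/2=(-1)^j+o(1)$, which has no limit as $j\to\infty$. $\square$

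## 8. Conclusion

We analyzed the CPGD through the mean and the variance of the copies held by the cliques. One inequality gave the $O(1/k)$ and $O(1/k^2)$ bounds of Watanabe and Sakurama, as well as convergence for diminishing step sizes under weaker conditions. An example showed that the latter convergence is, in general, to the solution set only. As in the original theorems, the two rates concern $p=1$.

## Appendix A. Proof of Theorem 1a and 1b

The argument treats separately the iterates near $\mathcal X_*$ and those far from it, in the spirit of Cabot (2005) and Solodov (2007).

a) Write $\delta=\operatorname{dist}(\cdot,\mathcal X_*)$ and fix $\varepsilon>0$. For integers $m\ge1$, let $h_m=f-f^*+mV$. By (5), $h_m$ is convex and continuous, and it vanishes on $\mathcal X_*$.

The open sets $\{h_m>1/m\}$ increase with $m$. They cover the complement of $\mathcal X_*$, because a point outside $\mathcal X_*$ has either $V>0$, or $V=0$ and $f>f^*$. Hence, one of them contains the compact set $\{\delta=\varepsilon\}$, and we fix the corresponding $m$.

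If $\delta(y)\ge\varepsilon$ and $z\in\mathcal X_*$, then $\delta(\theta y+(1-\theta)z)=\varepsilon$ for some $\theta\in(0,1]$. Convexity gives $\theta h_m(y)>1/m$. Thus,

$$h_m(y)>1/m\quad\text{whenever}\quad\delta(y)\ge\varepsilon .\tag{A.1}$$

For all large $k$, the step size $\lambda=\lambda_{k+1}$ is at most $\min\{1/L,1/m\}$. Put $y=T(x(k)-\lambda\nabla f(x(k)))$. Apply Lemma 1 with $t=\lambda$, $x=x(k)$, and $w$ the point of $\mathcal X_*$ nearest to $x(k)$. Together with (6), this gives

$$2\lambda h_m(y)\le2\lambda(f(y)-f^*)+2V(y)\le\delta(x(k))^2-\delta(y)^2 .\tag{A.2}$$

Lemma 1 with $t=0$ gives $\|T(x)-w\|\le\|x-w\|$ for all $x\in\mathbb R^{nd}$ and $w\in\mathcal D$. Since $x(k+1)=T^{p-1}(y)$, it follows that $\delta(x(k+1))\le\delta(y)$. Combining this with (A.1) and (A.2), we obtain, for all large $k$,

$$\delta(x(k+1))^2\le\max\big\{\varepsilon^2,\ \delta(x(k))^2-2\lambda_{k+1}/m\big\}.$$

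Because $\sum_k\lambda_k=\infty$, we have $\delta(x(k))\le\varepsilon$ for some such $k$, and then for all later $k$. As $\varepsilon$ is arbitrary, $\delta(x(k))\to0$. $\square$

b) Strong monotonicity of $\nabla f$ makes $f$ strongly convex. Hence, $\mathcal X_*$ is a single point, and a) applies. $\square$
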